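# Doubly Exponential Convergence for Sparse Optimal Transport with Deformed $q$-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regularizing optimal transport with the deformed $q$-entropy gives sparse transport plans, but the dual problem can be degenerate. Bao and Sakaue proved linear convergence of the BFGS method on a strongly convex perturbation of this dual. In this paper, we show that the unperturbed problem can be solved at a doubly exponential rate, uniformly over all instances. For each fixed $q\in(0,1)$ and histograms on at most $N$ points, our algorithm reaches accuracy $\varepsilon$ in $N^{3+o(1)}\log\log(1/\varepsilon)$ expected arithmetic operations. The bound does not depend on the costs, the marginals, or the regularization strength, and it needs no nondegeneracy assumption. To our knowledge, all earlier uniform bounds, including those from almost-linear-time flow algorithms, grow at least like $\log(1/\varepsilon)$. The algorithm uses Newton steps to contract heavy edges recursively. We also show that the dense BFGS method needs $\Omega(N^3)$ operations on this problem, and that the dependence on $\varepsilon$ is optimal for $q=2/3$.

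**Keywords:** optimal transport; deformed entropy; Newton method; network flow; arithmetic complexity

## 1. Introduction

Optimal transport (OT) compares two histograms through the cheapest plan that moves one onto the other. A convex regularizer makes the plan unique and the dual problem smooth. Bao and Sakaue [1] introduced the deformed $q$-entropy, which lies between the quadratic regularizer ($q=0$) and the Shannon entropy ($q=1$). For $q<1$, the resulting problem, called $q$-DOT, admits plans with exact zeros.

The main theorem of [1] concerns the BFGS method applied to $\widetilde F(z)=F(z)+\frac\kappa2\|z\|_2^2$, where $F$ is the dual objective. It assumes that the plans at the last iterate and at the optimum have entries at most $\tau<1$. With regularization strength $\lambda$ and $\kappa=2N\tau^q/\lambda$, it bounds $\|\nabla\widetilde F(z^{(K)})\|_2$ by a multiple of $r^K$, where $r<1$. A complexity of $O(N^2\log(N/\varepsilon))$ is inferred from this.

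Two issues separate that theorem from a guarantee for $q$-DOT. First, the minimizer of $\widetilde F$ satisfies $\nabla F(z)=-\kappa z$, so the error in the marginals need not tend to zero. Second, the value of $1-r$ given by the proof contains the factor $e^{-2(n+m)/e}$, where $n$ and $m$ are the sizes of the histograms.

Later analyses give explicit global rates for BFGS under strong convexity [2] or the Polyak–Łojasiewicz inequality, and a sublinear rate under convexity alone [3]. For $q=0$, this inequality has been established under regularity assumptions [4]. For $0<q<1$, it can fail even for two-point histograms (Example 1).

Stronger guarantees follow from viewing $q$-DOT as a convex-cost flow problem. Scaling algorithms [5–7] solve it with a polynomial amount of work per digit of accuracy. The algorithm of Chen et al. [8] takes $N^{2+o(1)}$ time when the data and $1/\varepsilon$ are quasipolynomially bounded. Bounds independent of the data have also been studied at the two endpoints. For $q=0$, Végh [9] gave an exact strongly polynomial algorithm, which uses the linearity of the optimality equations on the support. For $q=1$, Dadush and Ramachandran [10] obtained $O(N^3\log(N/\varepsilon))$ iterations. For $0<q<1$, the known uniform rates remain linear. The usual local analysis of Newton's method does not improve them, because the Hessian at a solution can be singular or arbitrarily close to singular.

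In this study, we replace the linear rate by a doubly exponential one, using a new algorithm. Contraction of edges that are certain to carry flow goes back to Tardos [11] and Orlin [12] for linear costs. Végh [9] pointed out that it does not carry over directly to nonlinear costs, since the potential difference across an edge depends on its unknown flow. Our main observation is that, for $q>0$, heavy edges react only weakly to errors on light edges. One Newton step therefore determines their potential differences far beyond the current accuracy, and they can stay contracted over a long range of scales. The closest precedent is Végh's trial-and-error step, which solves the problem on the revealed edges and then searches for negative cycles.

Our contributions are: (i) a contraction lemma for the deformed $q$-entropy; (ii) an $N^{3+o(1)}\log\log(1/\varepsilon)$ bound for the unperturbed problem on every instance; (iii) two lower bounds that put this result in context. Section 2 gives the background, and Section 3 defines the contraction. Section 4 presents the algorithm and the main theorem. Section 5 proves the lower bounds.

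## 2. Background

### 2.1. Preliminaries

We fix $q\in(0,1)$ and put $s:=1/(1-q)$. Note that $s-1\ge q$. With $[x]_+:=\max\{x,0\}$, the deformed exponential and logarithm are $\exp_q(x)=[1+x/s]_+^s$ and $\log_q(x)=s(x^{1/s}-1)$. Matrix norms are entrywise. The terms $O(\cdot)$ and $o(1)$ may depend on $q$, but not on the data or the accuracy.

As in [1], complexity is measured in operations on real numbers. The four arithmetic operations, comparisons, and the powers $x^s$ and $x^{1/s}$ have unit cost. We also allow random bits.

The *rank* $\operatorname{rk}(S)$ of a set $S$ of edges is the largest size of a forest contained in $S$, ignoring directions. Connected components also ignore directions.

### 2.2. Deformed $q$-Optimal Transport

Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be probability vectors. After discarding points of zero mass, we may take their entries to be positive. Let $D\in\mathbb R^{n\times m}$, $\lambda>0$, and $N:=\max\{n,m\}\ge2$. The optimal plan $\Pi^\star$ is the unique minimizer of
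$$\langle D,\Pi\rangle+\frac{\lambda}{2-q}\sum_{i,j}\bigl(\Pi_{ij}\log_q\Pi_{ij}-\Pi_{ij}\bigr)\tag{1}$$
over nonnegative matrices with marginals $a$ and $b$. For $z=(\alpha,\beta)$, define
$$\Pi_{ij}(z):=\exp_q\Bigl(-\frac{D_{ij}+\alpha_i+\beta_j}{\lambda}\Bigr),\qquad F(z):=\langle a,\alpha\rangle+\langle b,\beta\rangle+\frac{\lambda}{2-q}\sum_{i,j}\Pi_{ij}(z)^{2-q}.$$
The dual problem is to minimize $F$. Its gradient $\nabla F(z)=(a-\Pi(z)\mathbf 1,\ b-\Pi(z)^\top\mathbf 1)$ is the error in the marginals.

**Example 1** (Degeneracy). Take $a=b=(\frac12,\frac12)$, zero diagonal costs, and off-diagonal costs large enough that $\Pi^\star$ is diagonal. Starting from a dual solution, decrease $\alpha_1$ and increase $\beta_1$ by $t\ge0$. Then $F-\min F$ is a positive multiple of $[t-t_0]_+^{s+1}$ for some $t_0\geq 0$. Since $s+1>2$, the Polyak–Łojasiewicz inequality fails.

### 2.3. Network Algorithms

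Besides the textbook algorithms of Dijkstra and Bellman–Ford, we use two results.

**Fact 1** ([13,14]). *There is a randomized algorithm that, given a directed graph on $\nu$ vertices with real lengths and no negative cycle, computes single-source distances in $\nu^{2+o(1)}$ operations with high probability.*

We apply this to systems of inequalities $p_v-p_{v'}\le\text{const}$ in at most $2N$ variables. We stop the algorithm at its time bound and check its output. The resulting procedure takes $N^{2+o(1)}$ operations, never returns a false solution, and solves a feasible system with probability at least $3/4$.

**Fact 2** ([15], following [8]). *In a graph with $\mu$ arcs and polynomially bounded integer costs and capacities, an integral minimum-cost circulation can be computed deterministically in $\mu^{1+o(1)}$ time.*

## 3. Network Formulation and Newton Contraction

### 3.1. Networks and Their Levels

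Contraction does not preserve bipartiteness, so we work with general graphs. For a flow $f$, let $\operatorname{div}f$ denote outflow minus inflow at each vertex.

**Definition 1** (Network). A network $\mathcal N=(V,E,c,\sigma)$ is a directed multigraph without loops, with costs $c\in\mathbb R^E$ and supplies $\sigma\in\mathbb R^V$, for which the problem
$$\min\Bigl\{\sum_{e\in E}\Bigl(c_ef_e+\frac{f_e^{1+1/s}}{1+1/s}\Bigr)\ :\ f\ge0,\ \operatorname{div}f=\sigma\Bigr\}\tag{2}$$
is feasible. If $f$ is its unique solution, the *level* of an edge $e$ is $t^{\mathcal N}_e:=f_e^{1/s}$.

For a potential $p\in\mathbb R^V$ and an edge $e=(v,v')$, write $\Delta_ep:=p_v-p_{v'}$ and $u_e(p):=\Delta_ep-c_e$. By the Karush–Kuhn–Tucker conditions, a feasible flow $f$ is optimal exactly when some potential $p$ satisfies
$$f_e^{1/s}=[u_e(p)]_+\quad\text{for all }e\in E.\tag{3}$$
We call such a potential optimal. Replacing $c$ by $c-\Delta p$, for any $p$, does not change the optimal flow.

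Let $\mathcal N_0$ be the network whose vertices are the $n$ rows and $m$ columns, with supplies $(a,-b)$. It has forward edges $(i,j)$ of cost $c_{ij}:=D_{ij}/(s\lambda)-1$. It also has backward edges $(j,i)$ of cost $c_{\max}-2c_{\min}+1$, where the extrema are taken over forward edges. The backward edges make $\mathcal N_0$ strongly connected.

Appendix A shows that the optimal flow of $\mathcal N_0$ equals $\Pi^\star$ on forward edges and vanishes on backward edges. We write $t^\star\in[0,1]^E$ for its levels. A potential $p$ gives dual variables by
$$\alpha_i=-s\lambda p_i,\qquad\beta_j=s\lambda p_j,\qquad\text{so that}\quad\Pi_{ij}(z)=[u_{ij}(p)]_+^s.\tag{4}$$
All networks below have at most $M:=2N^2$ edges and at most $2N\le M$ vertices.

### 3.2. Newton Contraction

Suppose that $\ell\in\mathbb R_{\ge0}^E$ estimates the levels of $\mathcal N$ within $\eta>0$. Let $\theta\ge2\eta$.

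**Definition 2** (Newton contraction). The procedure $\mathrm{Contract}(\mathcal N,\ell,\eta,\theta)$ has two steps.

1. Let $H:=\{e:\ell_e\ge2\eta\}$, and let $w_e:=s\ell_e^{s-1}$ for $e\in H$. Choose a root in each component of $(V,H)$. Define the linearized flow
$$\hat f_e(p):=\ell_e^s+w_e\bigl(u_e(p)-\ell_e\bigr)\quad(e\in H),\qquad\hat f_e(p):=0\quad(e\notin H).$$
Find the potential $p$ that vanishes at the roots and satisfies $\operatorname{div}\hat f(p)=\sigma$ at all other vertices.

2. Call the components of $(V,\{e:\ell_e\ge\theta\})$ *clusters*. Remove every edge with both ends in one cluster, and give it the estimate $[u_e(p)]_+$. Form $\mathcal N'$ by merging each cluster into one vertex, adding up its supplies, and giving each remaining edge the cost $c'_e:=-u_e(p)$.

The linear system in the first step is a weighted Laplacian with the roots deleted. It is positive definite of size $\operatorname{rk}(H)$, so the procedure takes $O(N^2+\operatorname{rk}(H)^3)$ operations. Contraction preserves feasibility and strong connectivity.

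## 4. Optimization and Convergence Analysis

### 4.1. Optimization Algorithm

We measure accuracy in powers of $\omega$, using the parameters
$$\omega:=8s3^sM^3,\qquad A:=\lceil3/q\rceil.$$
The recursive procedure $\mathrm{Refine}$ improves level estimates from accuracy $\omega^{-x}$ to accuracy $\omega^{-x-d}$. It uses two further subroutines.

- $\mathrm{Test}(\mathcal N,\delta)$ tries to certify that all levels are small. It passes if $\|\sigma\|_1\le2M\delta^s$ and one run of the procedure following Fact 1 finds $p$ with $u_e(p)\le\delta$ for all $e$.
- $\mathrm{Coarse}(\mathcal N,U,\xi)$ takes a network whose levels are at most $U$ and estimates them within $\xi U$. It is provided by Lemma 3.

**Algorithm 1:** Recursive Newton contraction for $q$-DOT

> **Input:** $a,b,D,\lambda$, and an integer $K\ge1$.
>
> 1. Set $\ell\leftarrow\mathrm{Refine}(\mathcal N_0,0,0,2^K)$ and $\eta\leftarrow\omega^{-2^K}$.
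> 2. By the Bellman–Ford algorithm, find $p$ with $u_e(p)\le\ell_e+\eta$ for all $e$, and $u_e(p)\ge\ell_e-\eta$ whenever $\ell_e>\eta$.
> 3. Return the point $z^{(K)}$ given by (4).
>
> **Procedure** $\mathrm{Refine}(\mathcal N,\ell,x,d)$:
>
> - **R1.** Set $\theta\leftarrow\omega^{-x+Ad}$. Run $\mathrm{Contract}(\mathcal N,\ell,2\omega^{-x},\theta)$ to obtain $\mathcal N'$ and estimates on the removed edges. Restrict $\ell$ to $\mathcal N'$.
> - **R2.** If $\mathrm{Test}(\mathcal N',\omega^{-x-d}/(6M))$ passes, set $\ell\leftarrow0$.
> - **R3.** Otherwise, if $d=1$, set $\ell\leftarrow\mathrm{Coarse}(\mathcal N',2\theta,\omega^{-A-1}/4)$.
> - **R4.** Otherwise, set $\ell\leftarrow\mathrm{Refine}(\mathcal N',\ell,x,d/2)$ and then $\ell\leftarrow\mathrm{Refine}(\mathcal N',\ell,x+d/2,d/2)$.
> - **R5.** Return $\ell$ together with the estimates on the removed edges.

### 4.2. Convergence Analysis

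**Theorem 1.** *Fix $q\in(0,1)$. For all $a,b,D,\lambda$ and $K\ge1$, Algorithm 1 returns a point satisfying*
$$\|\nabla F(z^{(K)})\|_1\ \le\ 2\,\|\Pi(z^{(K)})-\Pi^\star\|_1\ \le\ N^{-2^K}.\tag{5}$$
*This holds for every outcome of the random choices. The expected number of operations is at most $K\,N^{3+o(1)}$, where the $o(1)$ term depends only on $N$ and $q$. In particular, any accuracy $\varepsilon\in(0,1/4)$ is reached in*
$$N^{3+o(1)}\log\log(1/\varepsilon)$$
*expected operations. If Fact 1 is replaced by the Bellman–Ford algorithm, the method is deterministic and takes $O(N^4\log\log(1/\varepsilon))$ operations.*

Section 4.3 contains the proof. Compared with [1, Theorem 1], the perturbation $\kappa$ and the assumption involving $\tau$ are gone, as is the dependence on $\lambda$ and on the initial gap. The bound also controls the plan itself. Table 1 compares the operation counts.

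**Table 1.** Operations needed to solve $q$-DOT to accuracy $\varepsilon$, for fixed $q\in(0,1)$.

| Method | Operations | Scope |
|---|---|---|
| Dense BFGS [1] | $\Omega(N^3)$ (Proposition 1) | worst case, $\varepsilon<1/(4N)$ |
| Capacity scaling [5,9] | $O(N^4\log(N/\varepsilon))$ | all data |
| Almost-linear-time flows [8] | $N^{2+o(1)}$ | quasipolynomially bounded data and $1/\varepsilon$ |
| Algorithm 1 | $N^{3+o(1)}\log\log(1/\varepsilon)$ | all data |

For every $\varepsilon=2^{-\mathrm{poly}(N)}$, Theorem 1 gives $N^{3+o(1)}$ operations. Up to the $o(1)$ term, this is the classical bound for unregularized OT [12]. At $\varepsilon=2^{-N^2}$, even a count of $N^2\log(N/\varepsilon)$ would be of order $N^4$.

The theorem has limits. For bounded data and moderate accuracy, the algorithm of [8] is faster. Our bound counts real operations rather than bit operations, and its constants grow as $q$ approaches $0$ or $1$.

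### 4.3. Proofs

We use one lemma for each subroutine. Their proofs are deferred to Appendix C.

**Lemma 1.** *Suppose that $\|\ell-t^{\mathcal N}\|_\infty\le\eta$ and $\theta\ge2\eta$. After $\mathrm{Contract}(\mathcal N,\ell,\eta,\theta)$, the estimates on the removed edges and the levels of $\mathcal N'$ differ from the corresponding levels of $\mathcal N$ by at most*
$$\frac\omega4\,\eta\,\Bigl(\frac\eta\theta\Bigr)^q.$$

**Lemma 2.** *If $\mathrm{Test}(\mathcal N,\delta)$ passes, then all levels of $\mathcal N$ are at most $3M\delta$. If all levels are at most $\delta$, then it passes with probability at least $3/4$.*

**Lemma 3.** *Let $\mathcal N$ be strongly connected with all levels at most $U$, and let $N^{-O(1)}\le\xi<1$. There is a procedure $\mathrm{Coarse}(\mathcal N,U,\xi)$ that always returns nonnegative estimates within $\xi U$ of the levels. Its expected cost is $N^{2+o(1)}+O(kN^2\log N)$, where*
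$$k:=\operatorname{rk}\{e:t_e^{\mathcal N}\ge\xi U/(2M^2)\}.$$

**Proof of Theorem 1.** We use $\omega\ge24M^3$ and $A\ge4$ throughout.

*Step 1: Accuracy of the recursion.* Consider a call $\mathrm{Refine}(\mathcal N,\ell,x,d)$ such that every edge of $\mathcal N$ satisfies
$$|t_e^{\mathcal N}-t_e^\star|\le\omega^{-x-2d},\qquad|\ell_e-t_e^\star|\le\omega^{-x}.\tag{6}$$
We show by induction on $d$ that its output is within $\omega^{-x-d}$ of $t^\star$, and that all its subcalls satisfy (6).

By (6), Lemma 1 applies with $\eta=2\omega^{-x}$. Its error bound is
$$\frac\omega4\cdot2\omega^{-x}\bigl(2\omega^{-Ad}\bigr)^q\le\omega^{1-x-3d}\le\omega^{-x-2d}.$$
Hence the estimates on the removed edges are within $2\omega^{-x-2d}\le\omega^{-x-d}$ of $t^\star$. Likewise, every edge of $\mathcal N'$ satisfies
$$|t_e^{\mathcal N'}-t_e^\star|\le2\omega^{-x-2d}.\tag{7}$$
Such an edge has $\ell_e<\theta$, so (6) and (7) also give
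$$t_e^\star<2\theta,\qquad t_e^{\mathcal N'}<2\theta.\tag{8}$$

If the test in R2 passes, Lemma 2 shows that zero is within $\frac12\omega^{-x-d}$ of the levels of $\mathcal N'$. In R3, Lemma 3 applies by (8) and gives the same accuracy. In both cases, (7) yields the claim.

In R4, we have $d\ge2$ and therefore $2\omega^{-x-2d}\le\omega^{-x-3d/2}$. By (7), both subcalls satisfy the first part of (6). The first subcall inherits the second part of (6), and by induction its output supplies that part for the second subcall. By induction again, the final estimates have error at most $\omega^{-x-d}$.

*Step 2: Recovery of the dual variables.* The initial call satisfies (6), since $0\le t^\star\le1$. Thus line 1 gives $\|\ell-t^\star\|_\infty\le\eta=\omega^{-2^K}$. By (3), an optimal potential of $\mathcal N_0$ satisfies the system in line 2, so that system is feasible.

Let $p$ be any solution. If $\ell_e>\eta$, then $|u_e(p)-t_e^\star|\le2\eta$. Otherwise, both $[u_e(p)]_+$ and $t^\star_e$ lie in $[0,2\eta]$. In either case, $|[u_e(p)]_+-t_e^\star|\le2\eta$. The map $t\mapsto t^s$ is $s2^{s-1}$-Lipschitz on $[0,2]$, so
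$$2\|\Pi(z^{(K)})-\Pi^\star\|_1\le2Ms2^s\eta\le\omega^{1-2^K}\le\omega^{-2^{K-1}}\le N^{-2^K}.$$
The first inequality of (5) holds because $\Pi^\star$ has marginals $a$ and $b$.

*Step 3: The load of a call.* Define the nondecreasing function
$$R(y):=\operatorname{rk}\{e\text{ in }\mathcal N_0:t_e^\star\ge\omega^{-y}\}\in[0,2N].$$
The *load* of a call with parameters $(x,d)$ is
$$k(x,d):=R(x+2d)-R(x-3Ad).$$
It does not depend on the random choices. For fixed $d$, the calls have distinct values of $x$, all multiples of $d$. By telescoping,
$$\sum_{x\in d\mathbb Z}k(x,d)\le(3A+2)\cdot2N=:B.\tag{9}$$

Every edge of the input network $\mathcal N$ of a call has $t_e^\star<\omega^{-x+3Ad}$. This is clear for the initial call. For any other call, the parent has parameters $(x',2d)$ with $x'\ge x-d$, and (8) gives $t_e^\star<2\omega^{-x+d+2Ad}\le\omega^{-x+3Ad}$.

Consequently, each edge of $\mathcal N_0$ with $t_e^\star\ge\omega^{-x+3Ad}$ has had its two ends merged in $\mathcal N$. A maximal forest of these edges, together with any forest of $\mathcal N$ or of $\mathcal N'$, is therefore a forest of $\mathcal N_0$. It follows that
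$$\operatorname{rk}\{e:t_e^\star\ge\omega^{-x-2d}\}\le k(x,d)\quad\text{in both }\mathcal N\text{ and }\mathcal N'.\tag{10}$$
This inequality controls all three subroutines.

- In R1, the edges of $H$ have $\ell_e\ge4\omega^{-x}$, and hence $t_e^\star\ge\omega^{-x}$. Thus $\operatorname{rk}(H)\le k(x,d)$.
- In R2, an edge with $t_e^{\mathcal N'}>\omega^{-x-d}/(6M)$ has $t_e^\star\ge\omega^{-x-2d}$ by (7). It is not a loop, so its existence forces $k(x,d)\ge1$. By Lemma 2, a call of load zero passes the test with probability at least $3/4$.
- In R3, the edges counted in Lemma 3 have $t_e^{\mathcal N'}\ge\omega^{-x-1}/(4M^2)$, and hence $t_e^\star\ge\omega^{-x-2}$ by (7). Their rank is at most $k(x,1)$.

*Step 4: The total cost.* Let $Z_d$ be the number of calls with parameter $d$. By (9), at most $B$ of them have positive load. Each of the others recurses with conditional probability at most $1/4$. Therefore
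$$\mathbb E Z_{d/2}\le2\bigl(B+\tfrac14\mathbb E Z_d\bigr).$$
Since $Z_{2^K}=1$, we obtain $\mathbb EZ_d\le4B=O(N)$ for every $d$.

Apart from its subcalls, a call of load $k\le2N$ has expected cost
$$N^{2+o(1)}+O(k^3)+O(kN^2\log N)=(1+k)N^{2+o(1)}.$$
By (9), the calls with a given $d$ cost $N^{3+o(1)}$ in expectation. There are $K+1$ values of $d$. The powers $\omega^d$ and $\omega^{Ad}$ are tabulated by repeated squaring, and $\omega^{-x}$ is passed down the recursion. Line 2 costs $O(N^3)$. The total is $KN^{3+o(1)}$.

If the Bellman–Ford algorithm replaces Fact 1, calls of load zero never recurse. There are then $O(KN)$ calls, each with an additional cost of $O(N^3)$. $\square$

**Remark 1.** The gain $(\eta/\theta)^q$ in Lemma 1 is where $q>0$ is used. An edge that is $O(d/q)$ scales heavier than the current error can be frozen for the next $d$ scales. In this part of the analysis, a larger $q$ helps, in agreement with the trade-off proposed in [1].

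## 5. Lower Bounds

### 5.1. Dependence on the Size

The next result shows that the $O(N^2\log(N/\varepsilon))$ estimate does not hold for BFGS when accuracy is measured by the marginal error. It uses the familiar chain construction for gradient methods [16].

**Proposition 1.** *For every $q\in(0,1)$, $\lambda>0$ and $N\ge2$, there is an instance with $n=m=N$ with the following property. For any $\kappa\ge0$, the BFGS method on $\widetilde F$, started at zero with identity Hessian estimate and using Wolfe steps, has iterates satisfying $\|\nabla F(z^{(k)})\|_1\ge1/(4N)$ for all $k<N$.*

Each iteration of [1, Algorithm 1] costs $\Theta(N^2)$ operations, so that algorithm needs $\Omega(N^3)$ operations.

**Proof.** Arrange the rows and columns alternately on a path $v_1,\dots,v_{2N}$, and put $\phi:=1/(2N-\frac12)$. Give mass $3\phi/2$ to the two endpoints and mass $2\phi$ to the other vertices. Set $D_{ij}:=-\lambda\log_q\phi$ on the path edges. The plan $\Pi^\circ$ with entries $3\phi/2,\phi/2,\dots,3\phi/2$ alternating along the path has the prescribed marginals.

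Let $F_P$ be $F$ with the terms $\Pi_{ij}(z)^{2-q}$ off the path omitted. Then
$$F_P(z)=\sum_{(i,j)\text{ on the path}}\Bigl(\Pi^\circ_{ij}(\alpha_i+\beta_j)+\frac\lambda{2-q}\Pi_{ij}(z)^{2-q}\Bigr).$$
Each term is coercive in $\alpha_i+\beta_j$. These sums are therefore bounded on $\{F_P\le F_P(0)\}$, and by taking alternating sums along the path, so are all the other $\alpha_i+\beta_j$. Choose the remaining costs so large that $\Pi(z)$ vanishes off the path on this set. Since $F_P\le\widetilde F$, with equality at zero, the iterates of a descent method stay in the set.

Each BFGS step lies in the span of the gradients seen so far. At an interior vertex, the gradient vanishes if $z$ vanishes at that vertex and at its neighbors. By induction, $z^{(k)}$ is supported on the first $k$ and last $k$ vertices.

For $k<N$, the entry of $\Pi(z^{(k)})$ on the middle edge is thus $\phi$, which differs from the entry of $\Pi^\circ$ by $\phi/2$. Up to sign, this difference is the alternating sum of the coordinates of $\nabla F(z^{(k)})$ at $v_1,\dots,v_N$. Hence $\|\nabla F(z^{(k)})\|_1\ge\phi/2\ge1/(4N)$. $\square$

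### 5.2. Dependence on the Accuracy

Lower bounds in terms of accuracy are known for polynomial roots and for nonlinear allocation problems [17,18]. The following version allows unit-cost evaluation of $\exp_q$ and $\log_q$.

**Proposition 2.** *Let $q=\lambda=2/3$, $a=b=(\frac12,\frac12)$, $D_{11}=D_{22}=0$, and $D_{12}=D_{21}=1$. Consider an algorithm in the model of Section 2.1 that has finitely many constants, all rational, and uses $\varepsilon$ only in comparisons. It needs $\Omega(\log\log(1/\varepsilon))$ operations to output $z$ with $\|\nabla F(z)\|_1\le\varepsilon$.*

**Proof.** Here $s=3$. By (3), the diagonal levels are $(y+1)/4$ and the off-diagonal levels are $(y-1)/4$, where $y\in(2,3)$ is the only real root of $Y^3+3Y-16$. This root is irrational, and the cubic has discriminant $-27\cdot260$.

Every computed number lies in a tower of real fields over $\mathbb Q$ in which each step adjoins a cube root and has degree three. We claim that $y$ lies in no such tower. Otherwise, there is a step with $y\in L(\gamma^{1/3})\setminus L$. Then $L(y)=L(\gamma^{1/3})$, so the discriminants $-27\cdot260$ and $-27\gamma^2$ agree up to a square in $L$. This gives $\sqrt{260}\in L$, which is impossible because $[L:\mathbb Q]$ is odd.

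Suppose that the algorithm performs $T$ operations, and put $\hat y:=4\Pi_{11}(z)^{1/3}-1$. By the claim, $\hat y-y\ne0$. This number has degree $O(3^T)$. Its absolute logarithmic height is also $O(3^T)$, since one operation turns a height bound $h$ into at most $3h+\log2$. Liouville's inequality states that a nonzero algebraic number of degree $\nu$ and height $h$ has absolute value at least $e^{-\nu h}$. Hence $|\hat y-y|\ge\exp(-O(9^T))$.

On the other hand, by (3), $\Pi(z)$ is the optimal flow on the forward edges for its own marginals. Lemma A1(a) gives $|\Pi_{11}(z)-\Pi_{11}^\star|\le\varepsilon$, so $|\hat y-y|\le4\varepsilon^{1/3}$. Comparing the two bounds proves the result. $\square$

## Appendix A. Derivation of the Network Formulation

The derivative of (1) with respect to $\Pi_{ij}$ is $D_{ij}+\lambda\log_q\Pi_{ij}=s\lambda(c_{ij}+\Pi_{ij}^{1/s})$. Thus $\Pi^\star$ solves (2) on the forward edges. Let $p$ be an optimal potential for that problem.

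By (3), $p_i-p_j\le c_{\max}+1$ for all $i,j$, and $p_i-p_j\ge c_{\min}$ whenever $\Pi^\star_{ij}>0$. Given $i$ and $j$, choose $j'$ and $i'$ with $\Pi^\star_{ij'}>0$ and $\Pi^\star_{i'j}>0$. Then
$$p_i-p_j=(p_i-p_{j'})-(p_{i'}-p_{j'})+(p_{i'}-p_j)\ge2c_{\min}-c_{\max}-1.$$
Hence $u_e(p)\le0$ on every backward edge, and $\Pi^\star$ extended by zero satisfies (3) in $\mathcal N_0$.

## Appendix B. Additional Lemmas

Both lemmas are standard. The first uses the flow decomposition argument behind proximity results such as those in [6,12].

**Lemma A1.** *Consider two networks on the same graph, with optimal flows $f,f'$ and levels $t,t'$.*

*(a) If $c=c'$, then $\|f-f'\|_\infty\le\frac12\|\sigma-\sigma'\|_1$.*

*(b) If $\sigma=\sigma'$, then $\|t-t'\|_\infty\le M\|c-c'\|_\infty$.*

**Proof.** Let $p,p'$ be optimal potentials, and write $u=\Delta p-c$ and $u'=\Delta p'-c'$. Keep the edges with $f_e>f'_e$, reverse those with $f_e<f'_e$, and discard the rest. On this graph, $|f-f'|$ is a positive flow with divergence $\sigma-\sigma'$. By (3), on each of these edges $u_e-u'_e$ is nonzero and has the sign of $f_e-f_e'$.

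In case (a), $p-p'$ strictly decreases along every edge of the new graph. The flow is therefore acyclic, and it decomposes into paths of total value $\frac12\|\sigma-\sigma'\|_1$.

In case (b), the flow is a circulation, so each of its edges lies on a simple directed cycle. The potentials cancel around this cycle. The sum of $|u_e-u'_e|$ along it is thus a signed sum of at most $M$ entries of $c'-c$. Finally, $|t_e-t'_e|\le|u_e-u'_e|$. $\square$

**Lemma A2.** *Let $L$ be the Laplacian of a connected graph with weights $w_e>0$, and suppose that $Lh=\mathbf 1_v-\mathbf 1_{v'}$. Then every edge $e$ satisfies $|\Delta_eh|\le1/w_e$ and $|\Delta_eh|\le h_v-h_{v'}$.*

**Proof.** The currents $w_e\Delta_eh$, oriented from higher to lower $h$, form an acyclic unit flow from $v$ to $v'$. No edge carries more than one unit, which is the first bound. By the maximum principle, all values of $h$ lie in $[h_{v'},h_v]$, which gives the second. $\square$

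## Appendix C. Deferred Proofs

### Appendix C.1. Proof of Lemma 1

Write $t=t^{\mathcal N}$, let $p^\star$ be an optimal potential of $\mathcal N$, and put $h:=p-p^\star$. For $e\in H$, we have $t_e\in[\ell_e/2,3\ell_e/2]$. In particular, $t_e>0$ and $u_e(p^\star)=t_e$. Define
$$\rho_e:=t_e^s-\ell_e^s-w_e(t_e-\ell_e)\quad(e\in H),\qquad\rho_e:=t_e^s\quad(e\notin H).$$
Taylor's theorem on $H$, and the bound $t_e\le3\eta$ off $H$, give
$$|\rho_e|\le s^22^s\ell_e^{s-2}\eta^2\quad(e\in H),\qquad|\rho_e|\le(3\eta)^s\quad(e\notin H).\tag{A1}$$

Let $L$ be the Laplacian of $(V,H)$ with weights $w$. The flows $\hat f(p)$ and $(t_e^s)_e$ have the same divergence away from the roots. Hence $Lh=\operatorname{div}\rho$ away from the roots.

For each edge $e=(v,v')$, let $h^e$ vanish at the roots and satisfy $Lh^e=\mathbf 1_v-\mathbf 1_{v'}$ elsewhere. Any vector in the range of $L$ sums to zero on each component. Therefore $L(h-\sum_e\rho_eh^e)$ vanishes at the roots too, and
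$$\Delta_{e'}h=\sum_{e\in E}\rho_e\,\Delta_{e'}h^e\qquad\text{for all }e'\in H.\tag{A2}$$
Fix $e'$ with $\ell_{e'}\ge\theta$. We bound each term of (A2).

If $e\in H$, its ends lie in one component, so $Lh^e=\mathbf 1_v-\mathbf 1_{v'}$ holds everywhere, and $h^e$ vanishes on the other components. Lemma A2 gives both $|\Delta_{e'}h^e|\le1/w_{e'}$ and $|\Delta_{e'}h^e|\le\Delta_eh^e\le1/w_e$. By (A1),
$$|\rho_e\Delta_{e'}h^e|\le s2^s\,\eta\cdot\frac{\eta}{\ell_e}\Bigl(\frac{\ell_e}{\max\{\ell_e,\theta\}}\Bigr)^{s-1}\le s2^s\,\eta\Bigl(\frac\eta\theta\Bigr)^q.$$
The last inequality holds because both ratios are at most one and both exponents, $1$ and $s-1$, are at least $q$.

If $e\notin H$, then $h^e$ is the difference of the potentials of two unit currents, from $v$ and from $v'$ to their respective roots. Lemma A2 gives $|\Delta_{e'}h^e|\le2/w_{e'}$, so
$$|\rho_e\Delta_{e'}h^e|\le2\cdot3^s\eta(\eta/\theta)^{s-1}\le2\cdot3^s\eta(\eta/\theta)^q.$$

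We sum over at most $M$ edges in (A2), and then along a path of at most $M$ edges with $\ell_{e'}\geq\theta$. This shows that $h$ varies on each cluster by at most
$$\zeta:=2s3^sM^2\eta(\eta/\theta)^q.$$
For a removed edge, we obtain $|[u_e(p)]_+-t_e|\le|\Delta_eh|\le\zeta$.

It remains to treat $\mathcal N'$. Let $\bar h$ assign to each cluster the midpoint of the range of $h$ on it. Give the contracted graph the auxiliary costs $c''_e:=-u_e(p^\star)-\Delta_e\bar h$. With these costs, the restriction of the optimal flow of $\mathcal N$ is feasible and satisfies (3) with the potential $-\bar h$. The levels for $c''$ are therefore exactly $t_e$.

Moreover, $|c'_e-c''_e|=|\Delta_eh-\Delta_e\bar h|\le\zeta$. By Lemma A1(b), the levels of $\mathcal N'$ are within $M\zeta=\frac\omega4\eta(\eta/\theta)^q$ of $t$. $\square$

### Appendix C.2. Proof of Lemma 2

Suppose that the test passes with potential $p$. The flow $f'_e:=[u_e(p)]_+^s\le\delta^s$ is optimal for its own divergence $\sigma'$, and $\|\sigma'\|_1\le2M\delta^s$. By Lemma A1(a), the optimal flow of $\mathcal N$ is at most $\delta^s+2M\delta^s\le(3M\delta)^s$ on every edge.

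Conversely, suppose that all levels are at most $\delta$. Then $\|\sigma\|_1\le2M\delta^s$, and an optimal potential satisfies $u_e\le\delta$ for all $e$. The system is feasible, so a solution is found with probability at least $3/4$. $\square$

### Appendix C.3. Proof of Lemma 3

Dividing the costs by $U$ and the supplies by $U^s$, we may assume that $U=1$. Then $\|\sigma\|_1\le2M$. Put $\delta:=(\xi/(2M))^s=N^{-O(1)}$. Every number rounded below has size $N^{O(1)}$, so its integer part can be found in $O(\log N)$ operations.

*Step 1: Bounding the costs from below.* The system $u_e(p)\le1$ is feasible. Repeat the procedure following Fact 1 until it finds a solution $p$, and replace $c$ by $c-\Delta p$. Now $c_e\ge-1$ for all $e$.

*Step 2: Rounding the supplies.* At every vertex but one, round the supply toward zero to a multiple of $\delta$. Let the last vertex restore the zero sum. The new supplies $\hat\sigma$ satisfy $\|\hat\sigma-\sigma\|_1\le2M\delta$.

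By Lemma A1(a), the new levels $\hat t$ differ from the old ones by at most $(M\delta)^{1/s}\le\xi/2$. In particular, $\hat t\le3/2$. A vertex with $|\sigma_v|\ge\delta$ meets an edge of flow at least $\delta/M$, and hence of level at least $\xi/(2M^2)$. Therefore $\hat\sigma$ has at most $2k+1$ nonzero entries.

*Step 3: Bounding the costs from above.* Solve the linear flow problem with lengths $c_e+1\ge0$ and supplies $\hat\sigma$ by Edmonds–Karp scaling [12,19]. We recall the method in order to count its steps. The step size $\Gamma$ starts at a value $2^j\delta\ge\|\hat\sigma\|_\infty$ and is halved down to $\delta$, in $O(\log N)$ phases. In each phase, $\Gamma$ units are repeatedly sent along a shortest residual path, from a vertex of excess at least $\Gamma$ to one of deficit at least $\Gamma$. Strong connectivity provides the path. Its residual capacity suffices because all flows are multiples of $\Gamma$.

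Only the vertices in the support of $\hat\sigma$ ever have an imbalance. A phase therefore ends with total excess below $(2k+1)\Gamma$, and the next phase needs $O(k+1)$ runs of Dijkstra's algorithm. In $O((k+1)N^2\log N)$ operations, we obtain optimal potentials and an optimal flow $f^0\in\delta\mathbb Z^E$, with $f^0_e\le\frac12\|\hat\sigma\|_1\le2M$. After adjusting the costs by these potentials,
$$c_e\ge-1\ \text{ for all }e,\qquad c_e=-1\ \text{ whenever }f^0_e>0.$$

Let $\hat f$ and $\hat p$ be an optimal flow and potential of (2) with supplies $\hat\sigma$. Suppose that $\hat f_e>0=f^0_e$. Since $\hat f-f^0$ is a circulation, $e$ is a forward edge of a simple cycle whose forward edges have $\hat f>f^0$ and whose backward edges have $\hat f<f^0$. By (3), the forward edges have $\Delta\hat p\ge c\ge-1$, and the backward edges have $\Delta\hat p\le c+\hat t\le1/2$. The signed sum of $\Delta\hat p$ around the cycle is zero, so $c_e\le M$.

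We may thus delete all edges with $c_e>M$ and give them the estimate zero. Neither $\hat f$ nor $f^0$ uses them.

*Step 4: Discretization.* On the remaining edges, consider flows $f=\delta y$ with $y\in\mathbb Z_{\ge0}^E$ and divergence $\hat\sigma$. Give the $j$th unit on edge $e$ the integer price
$$\gamma_e(j):=\bigl\lfloor\bigl(c_e+(j\delta)^{1/s}\bigr)/\delta\bigr\rfloor,$$
and let $\Phi(y)$ be the total price. The prices are nondecreasing and tend to infinity, so $\Phi$ has a minimizer.

At any minimizer $y$, the residual graph has no negative cycle. Hence some potential $p$ satisfies $\Delta_ep\le\delta\gamma_e(y_e+1)$ for all $e$, and $\Delta_ep\ge\delta\gamma_e(y_e)$ when $y_e>0$. It follows that
$$u_e(p)\le f_e^{1/s}+\delta^{1/s}\ \text{ for all }e,\qquad u_e(p)\ge f_e^{1/s}-\delta^{1/s}\ \text{ when }f_e>0.$$
Thus $f$ satisfies (3) after each cost is changed by at most $\delta^{1/s}$. Lemma A1(b) gives $|f_e^{1/s}-\hat t_e|\le M\delta^{1/s}=\xi/2$. By Step 2, the estimates $f_e^{1/s}$ have the required accuracy.

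This also shows that $f_e\le2^s$. We may therefore impose $y_e\le\lceil(2M+2^s)/\delta\rceil$ without changing the minimizers or excluding $f^0/\delta$. All prices and capacities are now integers of size $N^{O(1)}$.

*Step 5: Minimizing $\Phi$.* We use a standard geometric linearization, starting from $y=f^0/\delta$. On each edge, number the units that can be added as $1,2,\dots$, and do the same for the units that can be removed. Removing a unit costs the negative of its price. In both directions, the cost is nondecreasing in the index.

Group the indices into blocks $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$, truncating the last block if necessary. Represent each block by an arc whose capacity is the block size and whose cost is that of its last unit. There are $O(N^2\log N)$ arcs. Compute an integral minimum-cost circulation by Fact 2, and add it to $y$.

By convexity, the change in $\Phi$ is at most the cost of this circulation. To bound that cost, let $y^\star$ minimize $\Phi$, and route $(y^\star-y)/2$ by filling the blocks in order. A position $r>0$ lies in a block whose last index is at most $\lceil2r\rceil$. The marginal cost of this routing at position $r$ is therefore at most the true marginal cost at position $2r$. Integrating shows that the routing costs at most $\frac12(\Phi(y^\star)-\Phi(y))$.

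Each round thus reduces the gap $\Phi(y)-\Phi(y^\star)$ by at least half. The gap is an integer of size $N^{O(1)}$, so it vanishes after $O(\log N)$ rounds. These rounds cost $N^{2+o(1)}$ operations in total. $\square$
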